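\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\Cas}{\mathcal{C}}
\newcommand{\loops}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}

\title{\LARGE \bf On the limits of feedback optimization with linear models learned from closed-loop data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model fitted by least squares to closed-loop data is biased. L{\o}vland, Imsland and Grimstad recently gave a condition under which gradient-based feedback optimization converges despite this bias. For a scalar loop, it asks that a signal-to-noise ratio exceed the closed-loop sensitivity. We determine how far any estimator can improve on this in their setting: a square linear plant, an unlimited record of Gaussian steady-state data, and a model that stays fixed during optimization. Suppose that one knows only a lower bound $\alpha\in(0,1)$ on the signal-to-noise ratio and an upper bound $\beta\in(0,1)$ on the norm of the closed-loop sensitivity, and that the cost is smooth and strictly convex with a nondegenerate minimum. If $\alpha>\beta$, using the output-input cross-covariance as the model gives global convergence in every dimension $n$, whereas least squares can diverge for $n\ge2$. If $\alpha\le\beta$, the supremum over all estimators of the worst-case probability of local convergence is exactly $2^{-n}$, and it is approached by ignoring the data. The proof rests on a sharp inequality: a fixed real $n\times n$ matrix times a uniformly random orthogonal matrix is Hurwitz with probability at most $2^{-n}$.
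\end{abstract}

\section{Introduction}
\subsection{Feedback optimization from historical data}
In feedback optimization, a plant is steered to its best steady state by a gradient method that runs on measured outputs \cite{hauswirth}. The method needs a model of the steady-state gain, but a rough one is often enough. It is therefore tempting to fit the model to records of past operation. Such records were usually produced under an earlier controller, so the recorded input is correlated with the disturbance.

L{\o}vland, Imsland and Grimstad \cite{source} studied this situation for linear plants. They computed the limit of the least-squares model, and gave a matrix inequality, their condition (C), under which the Online Approximate Gradient (OAG) method converges with that model. For a scalar loop with positive gains, the condition is
\begin{equation}
\Lambda>S, \label{eq:scalar}
\end{equation}
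where $\Lambda$ is a normalized signal-to-noise ratio and $S$ is the closed-loop sensitivity under the earlier controller. When (C) fails, they suggest a less biased estimation scheme.

We ask what such a scheme could achieve. We allow every estimator, including randomized ones and ones tailored to the cost. It turns out that the comparison in (\ref{eq:scalar}) marks the exact worst-case limit in every dimension. On one side of it, a simple estimator always succeeds. On the other, no estimator has a better guarantee than that of guessing $n$ signs.

\subsection{Related work}
The closest work is \cite{source}, whose setting we adopt. Robustness of OAG over a given set of plants was studied in \cite{colombino}. Both give sufficient conditions for a given model to work, and neither bounds what other estimators can do. Recent limits for data-driven control include risk bounds based on Fisher information \cite{he,lee} and exact noise thresholds for designed scalar experiments \cite{peregudin}. In our problem the record is infinite and passive, and the obstacle is a lack of identifiability.

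That feedback can destroy identifiability is classical \cite{forssell}. The scalar steady-state problem is the supply-and-demand problem of econometrics, where inequality constraints give partial identification \cite{leamer}. Gaussian simultaneous equations are also known to be ambiguous up to an orthogonal matrix \cite{rubio}. Our hard instances are an ambiguity of this kind, arranged to respect the bounds on signal-to-noise ratio and sensitivity.

Stabilizing a matrix by widely separated diagonal gains is an idea of Fisher and Fuller \cite{fisher}. We use a randomized form of it. The related problem of finding finitely many gains, one of which stabilizes any given invertible matrix, is M{\aa}rtensson's unmixing problem \cite{martensson}. Eigenvalues of randomly rotated matrices were studied in \cite{dedieu,armentano} with regard to their moduli, and in \cite{reddy} for long products. We borrow the change of variables to a real Schur form from \cite{edelman,armentano}. Applying the Casimir operator to a function that is invariant under similarity is an idea from Harish-Chandra's theory \cite{hc}, although we need none of its theorems. We know of no earlier sharp bound on the probability that a randomly rotated matrix is stable.

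\subsection{Contributions}
Our main result, Theorem~\ref{thm:main}, concerns square linear Gaussian loops with signal-to-noise ratio at least $\alpha$ and $\|S\|\le\beta$. It states that the minimax probability of local convergence of OAG with a fixed model is $1$ if $\alpha>\beta$ and $2^{-n}$ otherwise. The main step is the random matrix inequality of Theorem~\ref{thm:rotation}, which we prove with a maximum principle.

Two further results locate the analysis of \cite{source} relative to this limit. If $\alpha\le\beta$, no estimator can guarantee the alignment inequality behind (C) with probability above $2^{-1-n(n-1)/4}$ (Corollary~\ref{cor:alignment}). If $\alpha>\beta$ and $n\ge2$, least squares still diverges for some loops and quadratic costs (Example~\ref{ex:ls}). This happens even under perfect tracking, which corrects a remark in \cite{source}.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\GL_n$ for the invertible real $n\times n$ matrices, and $\cond F=\|F\|\|F^{-1}\|$. The set of real $n\times n$ matrices with spectrum in the open right half-plane is $\Omega_n$, so $A\in\Omega_n$ means that $-A$ is Hurwitz. Its closure $\bar\Omega_n$ consists of the matrices with spectrum in the closed right half-plane. A \emph{Haar} matrix is uniformly distributed on the full orthogonal group. The derivative of $f$ at $A$ in the direction $X$ is $df_A(X)$.

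\section{Convergence of feedback optimization}
\subsection{Setup}
\label{sec:setup}
The task is to minimize $\phi(y)$ over $u\in\R^n$, where $y=Gu+w$. The gain $G\in\GL_n$ and the constant disturbance $w$ are unknown. Throughout, $\phi$ is twice continuously differentiable, strictly convex and radially unbounded, and its Hessian $H$ at the minimizer $y^\star$ is positive definite. Given a model $\hat\Pi\in\R^{n\times n}$, OAG is the flow
\begin{equation}
\dot u=-\hat\Pi^T\nabla\phi(y),\qquad y=Gu+w. \label{eq:oag}
\end{equation}
We say that OAG \emph{converges} if $u^\star=G^{-1}(y^\star-w)$ is locally asymptotically stable. For quadratic costs this is equivalent to global asymptotic stability.

\subsection{Stability and alignment}
Condition (C) of \cite{source} is obtained by inserting the least-squares model into the \emph{alignment inequality}
\begin{equation}
G\hat\Pi^T+\hat\Pi G^T\succ0. \tag{A}\label{eq:A}
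\end{equation}
Part (i) below is Proposition~1 of \cite{source}, and the other parts are standard.

\begin{proposition}[Stability tests]
\label{prop:tests}
(i) If (\ref{eq:A}) holds, then $u^\star$ is globally asymptotically stable.
(ii) If $G\hat\Pi^TH\in\Omega_n$, then OAG converges.
(iii) If OAG converges, then $\hat\Pi$ is invertible and $G\hat\Pi^TH\in\bar\Omega_n$.
\end{proposition}
\begin{proof}
In the output variable, (\ref{eq:oag}) reads $\dot y=-G\hat\Pi^T\nabla\phi(y)$. Under (\ref{eq:A}), $\phi-\phi(y^\star)$ is a strict Lyapunov function. The spectral statements follow by linearization. Finally, $\nabla\phi$ maps neighborhoods of $y^\star$ onto neighborhoods of $0$. If $\hat\Pi$ is singular, $y^\star$ is therefore not an isolated equilibrium.
\end{proof}

\section{Steady-state closed-loop identification}
\subsection{Loops, datasets and estimators}
The record $\mathcal D=\{(u_t,y_t)\}_{t\ge1}$ consists of steady states of the plant under an earlier controller:
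\begin{equation}
y_t=Gu_t+w_t,\qquad u_t=K(r_t-y_t). \label{eq:loop}
\end{equation}
The matrices $G$, $K$ and $I+GK$ are invertible. The process $(r_t,w_t)$ is stationary and ergodic, and $r_t\sim\mathcal N(0,\Sigma_r)$ and $w_t\sim\mathcal N(0,\Sigma_w)$ are independent, with $\Sigma_r,\Sigma_w\succ0$. A \emph{loop} is a choice of $G$, $K$ and such a process. As in \cite{source}, the record contains neither $r_t$ nor $K$. With $S=(I+GK)^{-1}$, solving (\ref{eq:loop}) gives
\begin{equation}
y=(I-S)r+Sw,\qquad Gu=(I-S)(r-w). \label{eq:solved}
\end{equation}

Let $\rho_r=\lambda_{\min}(\Sigma_r)$ and $\rho_w=\lambda_{\max}(\Sigma_w)$. For $\alpha,\beta\in(0,1)$, let $\loops_n(\alpha,\beta)$ be the class of loops with
\begin{equation}
\frac{\rho_r}{\rho_r+\rho_w}\ge\alpha,\qquad \|S\|\le\beta. \label{eq:class}
\end{equation}
For $n=1$, the first quantity is the signal-to-noise ratio $\Lambda=\Sigma_r(\Sigma_r+\Sigma_w)^{-1}$ of \cite{source}.

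An \emph{estimator} is a measurable map from $\mathcal D$ and an independent random seed to a model $\hat\Pi$. It may depend on $\alpha$, $\beta$ and $\phi$. Since $\hat\Pi$ need not approximate $G$, this covers every way of choosing a constant gain in (\ref{eq:oag}), including preconditioning. We will compute
\begin{equation}
\mathcal V_n(\alpha,\beta)=\sup_{\text{estimators}}\ \inf_{\loops_n(\alpha,\beta)}\Pr(\text{OAG converges}). \label{eq:value}
\end{equation}

\subsection{An aligned model when $\alpha>\beta$}
Write $\Sigma_u=\E[uu^T]$, $\Sigma_y=\E[yy^T]$ and $\Sigma_{yu}=\E[yu^T]$. By Theorem~1 of \cite{source}, the least-squares model tends to
\begin{equation}
\hat\Pi_{\rm ls}=\Sigma_{yu}\Sigma_u^{-1}=\Lambda G-(I-\Lambda)K^{-1}. \label{eq:ls}
\end{equation}
We drop the factor $\Sigma_u^{-1}$ and use the cross-covariance
\begin{equation}
\hat\Pi_{\rm cc}=\lim_{T\to\infty}\frac1T\sum_{t=1}^Ty_tu_t^T=\Sigma_{yu}\quad\text{a.s.} \label{eq:cc}
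\end{equation}

\begin{theorem}[Cross-covariance alignment]
\label{thm:cc}
If $\alpha>\beta$, then $\hat\Pi_{\rm cc}$ almost surely satisfies (\ref{eq:A}), for every loop in $\loops_n(\alpha,\beta)$.
\end{theorem}
\begin{proof}
By (\ref{eq:solved}),
\[
\Sigma_{yu}G^T=\big[(I-S)\Sigma_r-S\Sigma_w\big](I-S)^T.
\]
Let $\|x\|=1$ and $z=(I-S)^Tx$, so that $\|z\|\ge1-\beta$. Then
\begin{align*}
x^T\Sigma_{yu}G^Tx&=z^T\Sigma_rz-x^TS\Sigma_wz\\
&\ge\|z\|\big((1-\beta)\rho_r-\beta\rho_w\big)\\
&\ge\|z\|(\rho_r+\rho_w)(\alpha-\beta),
\end{align*}
which is positive.
\end{proof}
Because (\ref{eq:A}) is an open condition, it also holds almost surely for the average in (\ref{eq:cc}) once $T$ is large enough.

\subsection{Indistinguishable loops when $\alpha\le\beta$}
As soon as $\alpha\le\beta$, one record can be compatible with every orthogonal plant.

\begin{theorem}[Hidden rotation]
\label{thm:hidden}
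Let $\alpha\le\beta$. There is a nonempty set $\mathcal K$ of positive definite $2n\times2n$ matrices, open if $\alpha<\beta$, with the following property. For every $\Sigma\in\mathcal K$ and every orthogonal $O$, some loop in $\loops_n(\alpha,\beta)$ has $G=O$ and a record that is i.i.d.\ $\mathcal N(0,\Sigma)$.
\end{theorem}
\begin{proof}
Start from an i.i.d.\ zero-mean Gaussian sequence $(u_t,y_t)$ whose covariance $\Sigma$ has blocks $\Sigma_u,\Sigma_y,\Sigma_{yu}$. Put
\begin{align*}
K&=(\Sigma_uO^T-\Sigma_{yu}^T)(\Sigma_y-\Sigma_{yu}O^T)^{-1},\\
w_t&=y_t-Ou_t,\qquad r_t=y_t+K^{-1}u_t,
\end{align*}
provided that the inverses exist. Then (\ref{eq:loop}) holds with $G=O$, and
\[
\E[rw^T]=\Sigma_y-\Sigma_{yu}O^T-K^{-1}(\Sigma_uO^T-\Sigma_{yu}^T)=0.
\]
Being jointly Gaussian, $r_t$ and $w_t$ are independent. Now let $\gamma=(\alpha+\beta)/2$, and let $\Sigma^0$ have the blocks
\[
\Sigma_u=(1-\gamma)^2I,\quad\Sigma_y=\gamma(1-\gamma)I,\quad\Sigma_{yu}=0.
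\]
For $\Sigma=\Sigma^0$ we obtain $K=\frac{1-\gamma}{\gamma}O^T$ and
\[
S=\gamma I,\qquad\Sigma_r=\gamma I,\qquad\Sigma_w=(1-\gamma)I.
\]
Both quantities in (\ref{eq:class}) equal $\gamma$, so the loop is in the class. If $\alpha<\beta$, both inequalities are strict. By continuity and compactness of the orthogonal group, all requirements then persist for $\Sigma$ in a neighborhood of $\Sigma^0$ that does not depend on $O$.
\end{proof}
These loops are steady states of stable dynamical loops. With the plant $O/(s+1)$ and the constant controller $K$, the closed-loop poles are the eigenvalues of $-S^{-1}$, which lie near $-1/\gamma$ if $\mathcal K$ is small.

\section{Stability under an unknown rotation}
Theorem~\ref{thm:hidden} leads us to ask what fraction of the orthogonal plants a single gain can stabilize. For $F\in\GL_n$ and a Haar matrix $O$, define
\begin{equation}
p_n(F)=\Pr(OF\in\Omega_n).
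\end{equation}
Clearly $p_1\equiv1/2$. In high dimension the choice of $F$ matters greatly: we will see that $p_n(I)$ decays exponentially in $n^2$, while ill-conditioned gains do far better. To bound $p_n$ for all $F$, we find its behavior at infinity and show that it is subharmonic.

\subsection{Invariance and separation of scales}
\begin{lemma}
\label{lem:basic}
The function $p_n$ is lower semicontinuous, and $p_n(tUFV)=p_n(F)$ for $t>0$ and orthogonal $U,V$. Moreover, $\Pr(OF\in\bar\Omega_n)=p_n(F)$.
\end{lemma}
\begin{proof}
Semicontinuity follows from Fatou's lemma, as $\Omega_n$ is open. Invariance holds because $OUFV$ is similar to $(VOU)F$, and $VOU$ is Haar.

For the last claim, let $q(A)=\prod_{i<j}(\lambda_i(A)+\lambda_j(A))$, a polynomial in the entries of $A$. An invertible matrix in $\bar\Omega_n\setminus\Omega_n$ has positive determinant and a pair of imaginary eigenvalues, so $q$ vanishes on it. The orthogonal matrices with $\det(OF)>0$ form a connected analytic manifold. By polar decomposition it contains a point with $OF\succ0$, where $q(OF)\ne0$. The zeros of $q(OF)$ on this manifold thus form a null set.
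\end{proof}

\begin{lemma}[Separated scales]
\label{lem:scales}
Let $k_1+\dots+k_\ell=n$ and
\[
F_m=\diag(t_{1m}D_{1m},\dots,t_{\ell m}D_{\ell m}),
\]
where $t_{jm}>0$, $t_{j+1,m}/t_{jm}\to0$ and $D_{jm}\to D_j\in\GL_{k_j}$ as $m\to\infty$. Then there are random matrices $C_j\in\GL_{k_j}$ such that
\[
\lim_{m\to\infty}p_n(F_m)=\E\prod_{j=1}^\ell p_{k_j}(C_jD_j).
\]
In particular, the limit is $2^{-n}$ if all $k_j=1$.
\end{lemma}
The proof is in Appendix~\ref{app:scales}.

\subsection{Subharmonicity}
The measure $d\mu=|\det A|^{-n}dA$ on $\GL_n$ is invariant under left and right multiplication. Let $E_{ij}$ be the matrix units, and define
\[
(\partial_{ij}f)(A)=df_A(AE_{ij}),\qquad\Cas=\sum_{i,j}\partial_{ij}\partial_{ji}.
\]
This is the Casimir operator. We need three facts about it.
\begin{itemize}
\item It commutes with left multiplication, since each $\partial_{ij}$ does. It commutes with right multiplication, since $\sum E_{ij}\otimes E_{ji}$ is invariant under simultaneous conjugation of both factors.
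\item It is formally self-adjoint for $\mu$, since the flow $A\mapsto Ae^{tE_{ij}}$ of $\partial_{ij}$ preserves $\mu$.
\item If $f(AV)=f(A)$ for all orthogonal $V$, then $\partial_{ij}f=\partial_{ji}f$, since $E_{ij}-E_{ji}$ is skew. For such $f$,
\begin{equation}
\Cas f=\sum_{i,j}\partial_{ij}^2f. \label{eq:elliptic}
\end{equation}
The operator on the right is elliptic, has smooth coefficients, and has no zeroth-order term.
\end{itemize}

\begin{lemma}[Subharmonicity]
\label{lem:sub}
Let $n\ge2$. For every smooth $f\ge0$ with compact support in $\GL_n$,
\[
\int p_n\,\Cas f\,d\mu\ge0.
\]
\end{lemma}
\begin{proof}
Let $U,V$ be independent Haar matrices. Since $p_n(A)=\Pr(UAV\in\Omega_n)$, the integral equals $\int_{\Omega_n}\Cas\bar f\,d\mu$, where $\bar f(A)=\E f(UAV)$. We may therefore assume that $f$ is invariant under orthogonal multiplication on both sides, and show that $\int_{\Omega_n}\Cas f\,d\mu\ge0$.

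The divergence theorem turns this into an integral over the matrices that have one pair of eigenvalues $\pm\mathrm i\omega$, with $\omega>0$, and all others in the open right half-plane. Up to orthogonal similarity, such a matrix is
\begin{equation}
R=\begin{bmatrix}Z&Y\\0&B\end{bmatrix}, \label{eq:schur}
\end{equation}
where $Z\in\R^{2\times2}$ has $\tr Z=0$ and $\det Z=\omega^2$, $B\in\Omega_{n-2}$, and $Y$ is arbitrary. For $n=2$, the blocks $Y$ and $B$ are absent. Define the operator $L(W)=ZW-WB$ on $\R^{2\times(n-2)}$. Its eigenvalues are $\pm\mathrm i\omega-b_j$, where $b_j$ are the eigenvalues of $B$, so it is invertible. The spectral projector of $R$ for the pair $\pm\mathrm i\omega$ is
\[
P_R=\begin{bmatrix}I&L^{-1}(Y)\\0&0\end{bmatrix},
\]
because this projector has the right range and commutes with $R$. Appendix~\ref{app:boundary} derives the identity
\begin{equation}
\int_{\Omega_n}\Cas f\,d\mu=\iint J(Z,B)\left[\int df_R(P_R)\,dY\right]dZ\,dB, \label{eq:flux}
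\end{equation}
with a weight $J>0$ that does not depend on $Y$. It remains to show that the bracket is nonnegative.

Fix $Z$ and $B$. Write $f(Z',Y)$ for the value of $f$ at (\ref{eq:schur}) with $Z$ replaced by $Z'\in\GL_2$, and let $h(Z')=\int f(Z',Y)\,dY\ge0$. The two nonzero blocks of $P_R$ split the bracket into
\begin{equation}
\frac{d}{dt}h(Z+tI)\Big|_{t=0}+\int\big\langle\nabla_Yf(Z,Y),L^{-1}(Y)\big\rangle\,dY. \label{eq:split}
\end{equation}

For orthogonal $2\times2$ matrices $U_1,V_1$, the invariance of $f$ gives $f(U_1Z'V_1,U_1Y)=f(Z',Y)$. Hence $h(Z')$ depends only on the singular values of $Z'$. Since $\tr Z=0$, the matrices $Z+tI$ and $Z-tI$ have the same determinant and Frobenius norm, and thus the same singular values. So $h(Z+tI)$ is even in $t$, and the first term of (\ref{eq:split}) is zero.

The linear vector field $Y\mapsto L^{-1}(Y)$ has divergence $\tr L^{-1}$. Integrating by parts, the second term equals
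\[
-h(Z)\tr L^{-1}=h(Z)\sum_j\sum_{\pm}\operatorname{Re}\frac1{b_j\mp\mathrm i\omega}.
\]
This is nonnegative because $\operatorname{Re}b_j>0$.
\end{proof}

\subsection{The sharp bound}
\begin{theorem}[Random rotation]
\label{thm:rotation}
For all $n\ge1$ and $F\in\GL_n$, we have $p_n(F)\le2^{-n}$. The constant cannot be lowered.
\end{theorem}
\begin{proof}
Sharpness follows from Lemma~\ref{lem:scales}. We prove the bound by induction, starting from $p_1\equiv1/2$. Let $n\ge2$. We first claim that
\begin{equation}
\limsup_{\cond F\to\infty}p_n(F)\le2^{-n}. \label{eq:infinity}
\end{equation}
Take a sequence with $\cond F_m\to\infty$. By Lemma~\ref{lem:basic}, we may assume that $F_m$ is diagonal with positive nonincreasing entries. Along a subsequence, each ratio of an entry to the preceding one converges in $[0,1]$, and at least one limit is zero. Cutting the diagonal at the zero limits puts $F_m$ in the form of Lemma~\ref{lem:scales}, with $\ell\ge2$. By the induction hypothesis, the limit in that lemma is at most $\prod_j2^{-k_j}=2^{-n}$. This proves (\ref{eq:infinity}).

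Let $\eta\ge0$ be smooth and compactly supported in $\GL_n$, with $\int\eta\,d\mu=1$. Define
\begin{align*}
\Psi(F)&=\int\eta(M)\,p_n(MF)\,d\mu(M)\\
&=\int\eta(AF^{-1})\,p_n(A)\,d\mu(A).
\end{align*}
The second formula shows that $\Psi$ is smooth. The first shows that $\Psi(tFV)=\Psi(F)$ for $t>0$ and orthogonal $V$. It also shows that (\ref{eq:infinity}) holds for $\Psi$, since $\cond(MF)\ge\cond F/\cond M$. Finally, $\Psi$ is an average of left translates of $p_n$, so Lemma~\ref{lem:sub} gives $\Cas\Psi\ge0$. By (\ref{eq:elliptic}), $\sum\partial_{ij}^2\Psi\ge0$.

Suppose that $\sup\Psi>2^{-n}$. Matrices of norm one and condition number at most a given constant form a compact subset of $\GL_n$. By scale invariance and (\ref{eq:infinity}), the supremum is therefore attained. Hopf's strong maximum principle \cite[Thm.~3.5]{gt} states that a subsolution of a locally uniformly elliptic equation with smooth coefficients and no zeroth-order term is constant on a connected open set in which it attains its maximum. So $\Psi$ equals its supremum on a component of $\GL_n$. This contradicts (\ref{eq:infinity}), since the condition number is unbounded on both components.

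Thus $\Psi\le2^{-n}$ for every $\eta$. Shrinking the support of $\eta$ to $\{I\}$ and using lower semicontinuity gives $p_n(F)\le2^{-n}$.
\end{proof}
For singular $F$, the matrix $OF$ is never in $\Omega_n$. Replacing $F$ by $-F$ gives the statement about Hurwitz matrices in the abstract.

\section{Minimax stability conditions}
We can now evaluate (\ref{eq:value}).

\begin{theorem}[Minimax OAG convergence]
\label{thm:main}
Let $n\ge1$ and $\alpha,\beta\in(0,1)$, and let $\phi$ be as in Section~\ref{sec:setup}. Then
\[
\mathcal V_n(\alpha,\beta)=\begin{cases}1,&\alpha>\beta,\\2^{-n},&\alpha\le\beta.\end{cases}
\]
In the first case, $\hat\Pi_{\rm cc}$ attains the value and convergence is global. In the second, the value is approached as $\delta\to0$ by the data-independent models
\begin{equation}
\hat\Pi_\delta^T=VD_\delta U,\qquad D_\delta=\diag(1,\delta,\dots,\delta^{n-1}), \label{eq:guess}
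\end{equation}
where $U$ and $V$ are independent Haar matrices.
\end{theorem}
\begin{proof}
For $\alpha>\beta$, combine Theorem~\ref{thm:cc} with Proposition~\ref{prop:tests}(i). Assume from now on that $\alpha\le\beta$.

\emph{No estimator exceeds $2^{-n}$.} Fix an estimator and some $\Sigma\in\mathcal K$. Draw a Haar matrix $O$, and let the data come from the loop of Theorem~\ref{thm:hidden} with $G=O$. The law of the record does not depend on $O$, so $\hat\Pi$ is independent of $O$. If $\hat\Pi$ is singular, OAG does not converge. Otherwise, Proposition~\ref{prop:tests}(iii), Lemma~\ref{lem:basic} and Theorem~\ref{thm:rotation} give
\[
\Pr(\text{OAG converges}\mid\hat\Pi)\le p_n(\hat\Pi^TH)\le2^{-n}.
\]
The success probability averaged over $O$ is thus at most $2^{-n}$, and so is its infimum over the class.

\emph{The models (\ref{eq:guess}) approach $2^{-n}$.} The matrix $G\hat\Pi_\delta^TH$ is similar to $U(HGVD_\delta)$. By Proposition~\ref{prop:tests}(ii), OAG converges with probability at least $\E\,p_n(HGVD_\delta)$. To obtain a bound that is uniform in $G$, it suffices to show that
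\begin{equation}
\E\,p_n(M_mVD_{\delta_m})\to2^{-n} \label{eq:uniform}
\end{equation}
for all sequences $M_m\in\GL_n$ and $\delta_m\downarrow0$. By Lemma~\ref{lem:basic} and the invariance of the law of $V$, we may take $M_m$ diagonal with positive nonincreasing entries.

Drop the index $m$ and let $\delta<1$. Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $MVD_\delta$, and set
\[
s_k=\sigma_1\cdots\sigma_k,\qquad a_k=\prod_{i\le k}M_{ii}\delta^{i-1},
\]
with $s_0=a_0=1$. Let $\Delta_k$ be the $k$th leading principal minor of $V$, which is almost surely nonzero. The number $s_k$ is the norm of the $k$th exterior power of $MVD_\delta$. It is at most $a_k$ by submultiplicativity, and at least the modulus $|\Delta_k|a_k$ of the leading entry. Hence
\[
\frac{\sigma_{k+1}}{\sigma_k}=\frac{s_{k+1}s_{k-1}}{s_k^2}\le\frac{a_{k+1}a_{k-1}}{\Delta_k^2a_k^2}\le\frac{\delta}{\Delta_k^2}.
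\]
For almost every $V$, all these ratios tend to zero along the sequence. Lemmas~\ref{lem:basic} and~\ref{lem:scales} then give $p_n(M_mVD_{\delta_m})\to2^{-n}$, and (\ref{eq:uniform}) follows by dominated convergence.
\end{proof}

When $\alpha<\beta$, the first half of the proof applies to an open set of data covariances, so the obstruction survives perturbations of the data distribution. It also holds for an estimator that is told that the plant is orthogonal, and hence perfectly conditioned.

The alignment inequality is much harder to achieve than convergence for a given cost.

\begin{cor}[Failure of alignment]
\label{cor:alignment}
Let $\alpha\le\beta$. For every estimator there is a loop in $\loops_n(\alpha,\beta)$ on which (\ref{eq:A}) holds with probability at most $2^{-1-n(n-1)/4}$.
\end{cor}
\begin{proof}
As above, let $G=O$ be Haar and independent of $\hat\Pi$. If (\ref{eq:A}) holds, $\hat\Pi$ is invertible. Write $\hat\Pi^T=QD$ with $Q$ orthogonal and $D\succ0$. Then (\ref{eq:A}) is the Lyapunov inequality $(OQ)D+D(OQ)^T\succ0$, which implies $OQ\in\Omega_n$. Averaged over $O$, its probability is at most $p_n(I)$. Appendix~\ref{app:weyl} shows that $p_n(I)\le2^{-1-n(n-1)/4}$.
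\end{proof}

For $n=1$, the models $\hat\Pi_{\rm ls}$ and $\hat\Pi_{\rm cc}$ differ by a positive factor. Theorem~\ref{thm:main} then shows that no estimator can relax the scalar condition (\ref{eq:scalar}) as a guarantee over these classes. In higher dimensions, least squares does not reach the limit.

\begin{example}[Least squares diverges above the threshold]
\label{ex:ls}
Let $n=2$ and take any $\alpha>\beta$. For a plant $G$ to be chosen, let $K^{-1}=\frac{\beta}{1-\beta}G$, so that $S=\beta I$. Take $\Sigma_w=I$ and a diagonal $\Sigma_r$ such that $\Lambda=\diag(\ell_1,\ell_2)$, with $\alpha\le\ell_1<\ell_2<1$. This loop lies in $\loops_2(\alpha,\beta)$. By (\ref{eq:ls}), $\hat\Pi_{\rm ls}=NG$, where
\[
N=\frac{\Lambda-\beta I}{1-\beta}=\diag(\nu_1,\nu_2),\qquad0<\nu_1<\nu_2.
\]
Choose $c\in(\nu_1/\nu_2,1)$, and let $v=(1,1)^T$ and $z=(1,-c)^T$. Take $\phi(y)=\frac12y^THy$ and
\[
GG^T=vv^T+\epsilon I,\qquad H=zz^T+\epsilon I.
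\]
As $\epsilon\downarrow0$,
\[
\tr(G\hat\Pi_{\rm ls}^TH)\to(z^Tv)(v^TNz)=(1-c)(\nu_1-c\nu_2)<0.
\]
For small $\epsilon$, OAG with the least-squares model therefore diverges from almost every initial point. With $\hat\Pi_{\rm cc}$, computed from the same data, it converges globally. Adding decoupled channels extends the example to all $n\ge2$.

The computation remains valid under perfect tracking, where $\beta=0$ and $K^{-1}=0$. It is remarked in \cite{source} that (C) then holds whenever $\Lambda\succ0$. The example shows that this fails for $n\ge2$.
\end{example}

\section{Concluding remarks}
For square linear loops with Gaussian steady-state data, comparing the signal-to-noise ratio with the closed-loop sensitivity decides what can be guaranteed for OAG with a fixed model. If the known bounds satisfy $\alpha>\beta$, the cross-covariance always works. If $\alpha\le\beta$, an unlimited record gives no better worst-case probability of convergence than no record at all.

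These are statements about a class of loops, and a particular estimator may still succeed on a particular loop below the threshold. The models (\ref{eq:guess}) serve only to show that $2^{-n}$ is exact. They are badly conditioned, and for nonquadratic costs we have shown only local convergence with them. The impossibility result does not cover methods that know the earlier controller, observe its reference, exploit non-Gaussian signals, or update the model online.

Two questions remain. One is the best success probability for each individual data covariance. The other is how long a finite record must be when $\alpha-\beta$ is small and $n$ is large.

\appendix
\subsection{Proof of Lemma~\ref{lem:scales}}
\label{app:scales}
Partition the Haar matrix $O$ into blocks of sizes $k_1,\dots,k_\ell$. Its leading principal minors are almost surely nonzero, since they are analytic and each component of the orthogonal group contains a diagonal matrix. Let $C_1=O_{11}$ and
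\[
C_j=O_{jj}-O_{j,<j}\,O_{<j,<j}^{-1}\,O_{<j,j},\qquad j\ge2.
\]
These Schur complements are almost surely invertible.

Fix $j$. In $OF_m-zt_{jm}I$, divide block column $i$ by $t_{im}$ if $i\le j$, and by $t_{jm}$ if $i>j$. Let $I_{\cdot i}$ denote block column $i$ of the identity. The rescaled columns converge to $O_{\cdot i}D_i$ for $i<j$, to $O_{\cdot j}D_j-zI_{\cdot j}$ for $i=j$, and to $-zI_{\cdot i}$ for $i>j$. Their determinant thus converges, locally uniformly in $z$, to a nonzero multiple of
\[
z^{k_{j+1}+\dots+k_\ell}\det(C_jD_j-zI).
\]
By Hurwitz's theorem on zeros, $k_j$ eigenvalues of $OF_m/t_{jm}$ converge to the eigenvalues of $C_jD_j$, which are nonzero. Since the scales separate, these groups of eigenvalues of $OF_m$ are disjoint for large $m$, and together they form its whole spectrum.

Consequently, $OF_m\in\Omega_n$ for large $m$ if every $C_jD_j$ lies in $\Omega_{k_j}$. Likewise, $OF_m\notin\Omega_n$ for large $m$ if some $C_jD_j$ lies outside $\bar\Omega_{k_j}$.

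Replace $O$ by $\diag(U_1,\dots,U_\ell)O$, where the $U_j$ are Haar matrices independent of each other and of $O$. This preserves the law of $O$ and replaces $C_j$ by $U_jC_j$. Conditioning on $O$ and using Lemma~\ref{lem:basic}, we find that one of the two cases above occurs almost surely. The first has probability $\E\prod_jp_{k_j}(C_jD_j)$. Dominated convergence completes the proof.

\subsection{Derivation of (\ref{eq:flux})}
\label{app:boundary}
\emph{The boundary.} Let $\Gamma$ be the set of invertible matrices in $\bar\Omega_n$ that have exactly two imaginary eigenvalues $\pm\mathrm i\omega$, counted with multiplicity. Every other invertible boundary point of $\Omega_n$ has a characteristic polynomial divisible by some $(z^2+\omega_1^2)(z^2+\omega_2^2)$. Such monic polynomials form a set of dimension at most $n-2$. The matrices with a given characteristic polynomial form finitely many similarity classes, each of dimension at most $n^2-n$. The boundary points in $\GL_n\setminus\Gamma$ therefore form a semialgebraic set of dimension at most $n^2-2$, which has zero surface measure.

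Near a point of $\Gamma$, the two critical eigenvalues are simple. Their common real part $\tau(A)$ is smooth, and $\Omega_n$ is locally the set $\{\tau>0\}$. If $P_A$ is the spectral projector of the pair, first-order perturbation theory gives
\[
d\tau_A(X)=\tfrac12\tr(P_AX).
\]
In particular $\nabla\tau\ne0$, so $\Gamma$ is a smooth hypersurface.

\emph{The divergence theorem.} The Gauss--Green formula holds for compactly supported smooth vector fields on an open set whose boundary has locally finite surface measure \cite[4.5.6 and 4.5.11]{federer}. This applies to the semialgebraic set $\Omega_n$. Let $d\nu$ be surface measure on $\Gamma$ multiplied by $|\det A|^{-n}/\|\nabla\tau\|_F$. Since the flow of $\partial_{ij}$ preserves $\mu$, every smooth $g$ with compact support in $\GL_n$ satisfies
\[
\int_{\Omega_n}\partial_{ij}g\,d\mu=-\int_\Gamma g\,\partial_{ij}\tau\,d\nu.
\]
Take $g=\partial_{ji}f$ and sum over $i,j$. On $\Gamma$ we have $\partial_{ij}\tau=\frac12(P_AA)_{ji}$ and $AP_AA=-\omega^2P_A$, so
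\[
\sum_{i,j}\partial_{ji}f\,\partial_{ij}\tau=\tfrac12df_A(AP_AA)=-\tfrac12\omega^2df_A(P_A).
\]
Hence
\begin{equation}
\int_{\Omega_n}\Cas f\,d\mu=\frac12\int_\Gamma\omega^2\,df_A(P_A)\,d\nu. \label{eq:gamma}
\end{equation}
This integral converges absolutely, because $\|P_A\|_F=2\|\nabla\tau\|_F$ and $f$ has compact support.

\emph{Schur coordinates.} Near $\Gamma$, the range of $P_A$ is a plane that depends smoothly on $A$. Write $A=QRQ^T$, where $Q$ is an orthogonal matrix chosen locally as a function of this plane, with its first two columns spanning it. Then $R$ has the block form (\ref{eq:schur}), now with $\tr Z=2\tau$. With $\Xi=Q^TdQ$,
\[
Q^T\,dA\,Q=dR+\Xi R-R\Xi.
\]
The lower left block of this expression is $\Xi_{21}Z-B\Xi_{21}$, and the entries of $\Xi_{21}$ give the invariant volume element $d\theta$ on the manifold of planes. The other three blocks are $dZ$, $dY$ and $dB$, plus terms in $\Xi$. The map $X\mapsto XZ-BX$ has the same eigenvalues as $L$. Therefore, as in \cite{edelman},
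\[
dA=|\det L|\,d\theta\,dZ\,dY\,dB.
\]
Since $\tau=\frac12\tr Z$ is a linear coordinate, $d\nu$ is obtained, up to a positive constant, by restricting $dZ$ to traceless matrices and multiplying by $|\det A|^{-n}=(\omega^2\det B)^{-n}$.

The integrand in (\ref{eq:gamma}) is invariant under orthogonal similarity, so integration over the planes contributes a constant. Fubini's theorem now gives (\ref{eq:flux}), with
\[
J(Z,B)=c_n\,\frac{\omega^2\,|\det L|}{(\omega^2\det B)^n},\qquad c_n>0.
\]

\subsection{Derivation of the bound on $p_n(I)$}
\label{app:weyl}
An orthogonal matrix in $\Omega_n$ has determinant one, which is an event of probability $1/2$. Condition on this event, let $m=\lfloor n/2\rfloor$, and let $x_1,\dots,x_m$ be the cosines of the rotation angles of $O$. By Weyl's integration formula \cite[Thm.~3.1]{meckes}, their density on $[-1,1]^m$ is proportional to
\[
\prod_{i<j}(x_i-x_j)^2\prod_j(1-x_j)^{e}(1+x_j)^{-1/2},
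\]
where $e=-1/2$ for even $n$ and $e=1/2$ for odd $n$. We have $O\in\Omega_n$ exactly when all $x_j>0$.

In the integral over $[0,1]^m$, substitute $x_j=(1+t_j)/2$ with $t_j\in[-1,1]$. Then $x_i-x_j=(t_i-t_j)/2$, $1-x_j=(1-t_j)/2$ and $1+x_j\ge1+t_j$. The integral is thus at most $2^{-m(m-1)-m(e+1)}$ times the integral over $[-1,1]^m$. For both parities, $m(m-1)+m(e+1)=n(n-1)/4$. Hence $p_n(I)\le2^{-1-n(n-1)/4}$.

\end{document}
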